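# Path consistency on temporal constraint networks with algebraic endpoints is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Path consistency is the basic approximation method for the temporal constraint satisfaction problem (TCSP). Dechter, Meiri and Pearl established its termination for rational endpoints and left real endpoints unresolved. We show that in this case it can simulate arbitrary computations. With closed bounded intervals whose endpoints lie in $\mathbb Z[\lambda]$, where $\lambda=2\cos(3\pi/7)$, the algorithm may run forever on four time points. On five time points it is undecidable whether it halts, whether it detects an inconsistency, and whether it converges to the minimal network. Yet the minimal network of five points can be computed with polynomially many arithmetic operations. For the same endpoints and every $k\ge3$, termination of $k$-consistency is undecidable on $k+2$ points.

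For bounded intervals with integer endpoints written in binary, deciding whether path consistency detects an inconsistency is EXPTIME-complete, again on five points. On the positive side, suppose that every pair of points is constrained by bounded intervals and that all endpoints receive independent uniform noise. Then the unmodified algorithm halts almost surely. With high probability it uses a number of arithmetic operations polynomial in the size of the network and in the ratio of range to noise.

## 1. Introduction

Path consistency was introduced for finite constraint networks by Montanari [20] and Mackworth [18], and was brought into temporal reasoning by Allen [1]. Dechter, Meiri and Pearl [9] extended it to metric networks, in which the distance between two time points is confined to a union of intervals. In all these settings the reason for using it is the same. Solving the network is hard, while inspecting three variables at a time ought to be easy.

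For metric networks this expectation has been justified only in part. It is observed in [9, Section 5] that the algorithm approaches a limit, but that continuous domains leave its termination in doubt. Termination is then established for rational endpoints (see also Ladkin [17]), with a bound of $O(n^3R^3)$ operations for $n$ points and integer range $R$. Schwalb and Dechter [21] showed that the number of intervals can grow exponentially. Three questions remain. Does the algorithm always stop? Could another algorithm obtain its verdict cheaply? How does it behave on real data that have no special arithmetic structure?

This paper answers these questions for networks of closed bounded intervals. Let $\lambda=2\cos(3\pi/7)\approx0.445$. We prove the following.

1. With endpoints in $\mathbb Z[\lambda]$, path consistency may run forever on four points. On five points its termination and its verdict are undecidable.
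2. With the same endpoints, termination of $k$-consistency is undecidable on $k+2$ points, for every $k\ge3$.
3. With integer endpoints in binary, the verdict of path consistency on five points is EXPTIME-complete.
4. If all endpoints are independently and uniformly perturbed, path consistency halts almost surely, and in smoothed polynomial time.

A network on a fixed number of points can be solved exactly by trying the polynomially many choices of one interval per constraint [9, Theorem 4.2]. Results 1 and 3 therefore show, without any complexity assumption, that the approximation is harder than the problem it approximates. The difficulty starts with situations like the following.

**Example 1.1.** The starting time $z$ of a task lies in $[0,1]$. It may be delayed by $\lambda$ if the result is at most 1, delayed by $\lambda^2$ if the result is at most $\lambda$, or brought forward by $1-\lambda^2$ if the result is at least 0. From which starting times can the task be rescheduled indefinitely? Propagation first deletes the times that permit no change, then the times that lead only to deleted ones, and so on.

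We shall see that this deletion never ends, and that a scale $1,\lambda,\lambda^2,\ldots$ can be extracted from its limit. Composition of constraints can then move counters along this scale.

Section 2 describes the limit of path consistency. Section 3 shows that five time points can simulate any system of inclusions between bounded sets of reals. Sections 4–6 treat nontermination, undecidability and higher-order consistency. Sections 7 and 8 deal with integer and perturbed endpoints. Section 9 discusses related work, and Section 10 concludes.

## 2. The path consistent closure

A *network* $T$ on time points $X_1,\ldots,X_n$, $n\ge3$, assigns to every ordered pair $i\ne j$ a set $T_{ij}\subseteq\mathbb R$, with $T_{ji}=-T_{ij}$. A *solution* satisfies $X_j-X_i\in T_{ij}$ for all pairs, and $T$ is *consistent* if it has a solution. The *minimal network* retains exactly the differences that occur in solutions. We call $T$ a *bounded TCSP* if each $T_{ij}$ is a finite union of closed bounded intervals, single points included.

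We write $\cap$ and $+$ for the operations denoted $\oplus$ and $\otimes$ in [9]. Thus $A+B=\{a+b:a\in A,\ b\in B\}$. A network is *path consistent* if

$$T_{ij}\subseteq T_{il}+T_{lj}\qquad\text{for all distinct } i,j,l.\tag{2.1}$$

Unions of path consistent networks are path consistent. Hence $T$ has a largest path consistent subnetwork $T^*$, its *closure*. If one constraint of $T^*$ is empty then all are, and we write $T^*=\emptyset$.

A *relaxation* replaces $T_{ij}$ by $T_{ij}\cap(T_{il}+T_{lj})$ and updates $T_{ji}$ accordingly. Algorithm PC-1 works in *passes*, each of which applies all relaxations in a fixed order. It halts when a pass changes nothing, or when a constraint becomes empty, in which case it reports an inconsistency. The order will not matter. Let $T^t$ be the network after $t$ passes, with the stopping rules ignored.

**Lemma 2.1.** *Let $T=N^0\supseteq N^1\supseteq\cdots$ be bounded TCSPs that contain $T^*$ and satisfy $N^{t+1}_{ij}\subseteq N^t_{il}+N^t_{lj}$ for all distinct $i,j,l$. Then $\bigcap_tN^t=T^*$. If $T^*=\emptyset$, then $N^t=\emptyset$ for some $t$.*

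**Proof.** Let $d\in\bigcap_tN^t_{ij}$. The sets $N^t_{il}\cap(d-N^t_{lj})$ are nonempty, compact and nested, so they have a common point. Hence $\bigcap_tN^t$ is path consistent, and it equals $T^*$. The second claim also follows from compactness. □

A relaxation never removes a value of $T^*$, so the lemma applies to the sequence $T^t$.

**Corollary 2.2.** *On a bounded TCSP, PC-1 reports an inconsistency if and only if $T^*=\emptyset$. If some $T^*_{ij}$ is not a finite union of intervals, PC-1 never halts.*

## 3. Simulating systems of inclusions

It is easier to program with directed rules than with the symmetric condition (2.1).

**Definition 3.1.** A *constant* is a finite union of closed bounded intervals. A *system* has finitely many unknown sets $Y_v\subseteq\mathbb R$ and, for each of them, one inclusion $Y_v\subseteq A_v\cap E_v$. Here $A_v$ is a constant, called the *initial set*, and $E_v$ is built from unknowns and constants by $\cup$, $\cap$ and $+$. A *flag* is a designated unknown $Z$ with initial set $\{0\}$.

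All operations are monotone, so the union of all solutions is the *greatest solution*, denoted $(Y^*_v)$.

A system is *normal of width $w$* if every inclusion has the form

$$Y_v\subseteq A_v\cap\bigcap_{r=1}^{w}\ \bigcup_{(y,z)\in\Gamma_{v,r}}(Y_y+Y_z).\tag{3.1}$$

The sets of pairs $\Gamma_{v,r}$ are its *clauses*. A normal system is *flagged* if it has a flag $Z$ and either $Z^*=\{0\}$ or its whole greatest solution is empty.

**Lemma 3.2.** *A system $S$ with a flag $Z$ can be converted, by adding unknowns, into a flagged normal system $S'$ of width 2. If $Z^*=\{0\}$ in $S$, the two greatest solutions agree on the unknowns of $S$. Otherwise the greatest solution of $S'$ is empty. The clauses of $S'$ do not depend on the values of the constants of $S$.*

**Proof.** Introduce an unknown $U_E$ for each subexpression $E$. If $E$ is an unknown, $U_E$ is $E$ itself. If $E$ is a constant, $U_E$ has that initial set and the clause $\{(U_E,Z)\}$.

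The other new unknowns have initial set $[-B,B]$, where the integer $B$ bounds all subexpressions when the unknowns are replaced by their initial sets. Their clauses are:

- $\{(U_E,Z),(U_F,Z)\}$ for $E\cup F$;
- $\{(U_E,U_F)\}$ for $E+F$;
- both $\{(U_E,Z)\}$ and $\{(U_F,Z)\}$ for $E\cap F$.

An old unknown $Y_v$ keeps its initial set and gets the clause $\{(U_{E_v},Z)\}$. A lone clause is listed twice.

Consider a solution of $S'$. If $Z=\emptyset$, induction on subexpressions shows that all unknowns are empty. If $Z=\{0\}$, it shows that $U_E\subseteq E$, so the old unknowns solve $S$. Conversely, a solution of $S$ with $Z=\{0\}$ extends to $S'$ by $U_E=E$. □

Fix a flagged normal system of width $w\ge1$, and take $n=w+3$ time points. A *side* is a set of two points, and a *face* is a set of three. Each side lies in $w+1$ faces. A value on that side will use $w$ of them to check its clauses, and the remaining one to serve in the clauses of other values.

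The purpose of a value is recorded by a *letter*. The letters on the ordered pair $(i,j)$ are:

- a *direct letter* $\langle v,i,j,k\rangle$ for each unknown $v$ and each $k\ne i,j$;
- a formal *converse* $\bar c$ of each direct letter $c$ on $(j,i)$;
- a *blank*, whose converse is the blank on $(j,i)$.

The letter $\langle v,i,j,k\rangle$ and its converse have *entry face* $\{i,j,k\}$. The other $w$ faces containing $\{i,j\}$ are their *exit faces*. We assign the $w$ clauses of $v$ to these faces in increasing order of the third point.

A *tile* places a letter on each ordered pair of a face, with converse letters on opposite pairs. We describe it as $(c;a,b)$, where $c$, $a$, $b$ lie on $(i,j)$, $(i,l)$, $(l,j)$, respectively.

**Definition 3.3.** A tile is *legal* if it is of one of two kinds. A *blank tile* has two blank sides and is on the entry face of the letter on its third side. A *clause tile* has a description

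$$\bigl(\langle v,i,j,k\rangle;\ \langle y,i,l,j\rangle,\ \langle z,l,j,i\rangle\bigr),\tag{3.2}$$

where $l\ne k$ and $(y,z)$ belongs to the clause of $v$ assigned to $\{i,j,l\}$.

The next lemma encodes letters by integers, so that addition recognizes the legal tiles.

**Lemma 3.4.** *From the clauses alone one can compute finite nonempty sets $O_c\subset\mathbb Z$, one for each letter, with $O_{\bar c}=-O_c$, such that:*

(a) *distinct letters on the same ordered pair have disjoint sets;*

(b) *if $O_c$ meets $O_a+O_b$, the tile $(c;a,b)$ is legal;*

(c) *$O_c\subseteq O_a+O_b$ whenever $(c;a,b)$ describes a blank tile or has the form (3.2).*

**Proof.** See Appendix A. □

Let $B$ be a positive integer such that all initial sets lie in $[-B,B]$. Put $A_c=A_v$ and $A_c^*=Y_v^*$ for a direct letter $c$ of $v$, and negate these sets for its converse. For a blank put $A_c=[-B,B]$ and $A_c^*=[-B,B]+Z^*$. Define

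$$T_{ij}=\bigcup_{c\text{ on }(i,j)}(4B\cdot O_c+A_c),\qquad M_{ij}=\bigcup_{c\text{ on }(i,j)}(4B\cdot O_c+A_c^*).\tag{3.3}$$

**Theorem 3.5 (Simulation).** *The closure of the bounded TCSP $T$ is $M$. In particular, $T^*=\emptyset$ if and only if $Z^*=\emptyset$. If $w=2$, then $T$ is inconsistent.*

**Proof.** By Lemma 3.4(a), a value $4Bx+d$ of $T_{ij}$, with $|d|\le B$, determines its offset $x$, its letter and its remainder $d$. Since $4B>3B$, an equation between one value and the sum of two others holds if and only if it holds for the offsets and for the remainders.

We first show $T^*\subseteq M$. Let $Y_v\subseteq A_v$ consist of the remainders of those values of $T^*$ that carry a direct letter of $v$. Take such a value, with letter $c$ and remainder $d$, and take an exit face of $c$. Path consistency expresses the value as a sum of two values of $T^*$ on that face. By Lemma 3.4(b), their letters form a legal tile with $c$.

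This tile is not blank, because the face is an exit face of $c$. In (3.2), only the first letter has the face as an exit face, and that letter is direct. So it is $c$, and $d\in Y_y+Y_z$ for some pair $(y,z)$ of the corresponding clause. Hence $(Y_v)$ solves the system, and $Y_v\subseteq Y_v^*$.

It remains to consider blank values, and only when $Z^*=\emptyset$. Then every $Y_v^*$ is empty, so $T^*$ contains only blank values. No legal tile has three blank sides, so $T^*=\emptyset$.

For the reverse inclusion we may assume $Z^*=\{0\}$. We check (2.1) for $M$. Lemma 3.4(c) supplies the offsets in each of the following cases.

- A direct letter on an exit face is supported by a clause tile, because $(Y_v^*)$ is a solution.
- A direct letter on its entry face is supported by two blanks, using $d=d+0$.
- Converse letters follow by negation.
- A blank on $(i,j)$ is supported through $l$ by the blank on $(i,l)$ and the letter $\langle Z,l,j,i\rangle$, again using $d=d+0$.

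Thus $M\subseteq T^*$.

Finally let $w=2$. A solution of $T$ would put a letter on each of the ten sides, making all ten faces legal. Every face is then the entry face of at least one side, and every side has at most one entry face. So no side is blank, and every face is the entry face of exactly one side. But the face of a clause tile is the entry face of two sides, a contradiction. □

## 4. Nontermination on four points

On three points, a relaxation replaces a constraint by its minimal constraint, so PC-1 halts within two passes. To treat four points we return to Example 1.1. The number $\lambda$ satisfies

$$\lambda^3=\lambda^2+2\lambda-1.\tag{4.1}$$

For $r=1,2,3$, *move $r$* takes $z\in J_r$ to $z+s_r$, where

$$J_1=[0,1-\lambda],\quad J_2=[0,\lambda-\lambda^2],\quad J_3=[1-\lambda^2,1],$$

$$s_1=\lambda,\qquad s_2=\lambda^2,\qquad s_3=\lambda^2-1.$$

Let $C$ be the set of points of $[0,1]$ from which there is an infinite sequence of moves. It is the greatest solution of

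$$Y\subseteq[0,1]\cap\bigcup_{r=1}^3\bigl(J_r\cap(Y-s_r)\bigr).\tag{4.2}$$

Up to reflection, the moves are the inverse branches of an interval translation map studied by Bruin and Troubetzkoy [6], following Boshernitzan and Kornfeld [5]. The self-similarity below is theirs. We include a proof because we need it with closed intervals.

**Lemma 4.1.** *We have $C\cap[0,\lambda]=\lambda C$. The set $C$ contains $0$, $1-\lambda$, $1-\lambda^2$ and $1$, and it is disjoint from $G=(1-\lambda,1-\lambda^2)$.*

**Proof.** Start at $\lambda z$, with $z\in[0,1]$. Move 3 is not available there. Move 2 cannot follow move 1. Move 1 cannot occur three times in a row, since $3\lambda>1$. So an infinite sequence begins with one of three blocks. By (4.1), $1-2\lambda=\lambda^2-\lambda^3$ and $1-\lambda-\lambda^2=\lambda-\lambda^3$, which gives the following table.

| Block | Available at $\lambda z$ exactly when | Leads to |
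|---|---|---|
| 2 | $z\in J_1$ | $\lambda(z+s_1)$ |
| 1, 1, 3 | $z\in J_2$ | $\lambda(z+s_2)$ |
| 1, 3 | $z\in J_3$ | $\lambda(z+s_3)$ |

Blocks from $\lambda z$ thus correspond to moves from $z$. This proves the first claim.

By the table, a sequence of $t$ moves from 1 yields at least $t$ moves from $\lambda^2$. Move 3 takes 1 to $\lambda^2$, so there is a sequence of $t+1$ moves from 1. König's lemma gives $1\in C$, and hence $\lambda\in C$. Single moves take $0$ to $\lambda$, $1-\lambda$ to $1$, and $1-\lambda^2$ to $0$. No move is available in $G$. □

Consequently $C$ contains every $\lambda^a$, $a\ge0$, and misses every $\lambda^aG$. It is not a finite union of intervals.

**Theorem 4.2.** *There is a bounded TCSP on four points, with endpoints in $\mathbb Z[\lambda]$, whose closure is not a bounded TCSP. PC-1 never halts on it.*

**Proof.** We write (4.2) as a normal system of width 1:

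- $Y$ has initial set $[0,1]$ and clause $\{(U_r,Z):r=1,2,3\}$;
- $U_r$ has initial set $J_r$ and clause $\{(Y,V_r)\}$;
- $V_r$ has initial set $\{-s_r\}$ and clause $\{(V_r,Z)\}$;
- the flag $Z$ has clause $\{(Z,Z)\}$.

Then $Z^*=\{0\}$ and $Y^*=C$. By Theorem 3.5, some constraint of the closure meets a window $4Bx+[-B,B]$ in exactly $4Bx+C$. Apply Corollary 2.2. □

## 5. Undecidability on five points

A fifth point makes intersections of unknowns available. We use them to extract the set

$$P=\{0\}\cup\{\lambda^a:a=0,1,2,\ldots\}.$$

**Lemma 5.1.** *$P=C\cap(1-\lambda)^{-1}C\cap(1-\lambda^2)^{-1}C$.*

**Proof.** Lemma 4.1 shows that $P$ is contained in the right side. Conversely, write a positive element of the right side as $\lambda^az$, with $a\ge0$ and $\lambda<z\le1$. By self-similarity, $z$, $(1-\lambda)z$ and $(1-\lambda^2)z$ all lie in $C$. The conditions $(1-\lambda)z\notin\lambda G$, $z\notin G$ and $(1-\lambda^2)z\notin G$ exclude $z$ from

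$$(\lambda,\lambda+\lambda^2),\qquad(1-\lambda,1-\lambda^2),\qquad\bigl((1+\lambda)^{-1},1\bigr).$$

These intervals are approximately $(0.445,0.643)$, $(0.555,0.802)$ and $(0.692,1)$. They cover $(\lambda,1)$, so $z=1$. □

By (4.1), $(1-\lambda)^{-1}=2-\lambda^2$ and $(1+\lambda)^{-1}=2\lambda-\lambda^2$ belong to $\mathbb Z[\lambda]$. Multiplying all constants in (4.2) by a number multiplies its greatest solution by that number. Hence, for each $\kappa\in\mathbb Z[\lambda]$, the set $\kappa P$ is a component of the greatest solution of a system with endpoints in $\mathbb Z[\lambda]$. By including that system in a larger one, we may use $\kappa P$ as if it were a constant.

We next show how to store several elements of $P$ in one real number. Let $\Lambda=\{0\}\cup\{\lambda^a:a\in\mathbb Z\}$ and $D=\Lambda-\Lambda$.

**Lemma 5.2.** *There are integers $\rho_1,\rho_2,\rho_3$ such that $\rho_1u_1+\rho_2u_2+\rho_3u_3\ne0$ for every nonzero $u\in D^3$.*

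**Proof.** A nonzero difference of two elements of $\Lambda$ is, in absolute value, at least $1-\lambda$ times the larger element. So $D\cap[-1,1]$ consists of the differences in $[-1,1]$ of the compact set $\Lambda\cap[0,(1-\lambda)^{-1}]$, and it is compact. Therefore

$$F=\{u\in D^3:\lambda\le\max_i|u_i|\le1\}$$

is compact and countable. Every nonzero element of $D^3$ is a power of $\lambda$ times an element of $F$.

The set of vectors orthogonal to some element of $F$ is closed, by compactness. It has measure zero, being a countable union of planes. Its complement therefore contains a rational vector, and we clear denominators. □

Fix such integers once and for all.

**Theorem 5.3.** *For bounded TCSPs on five points with endpoints in $\mathbb Z[\lambda]$, it is undecidable whether PC-1 halts, and undecidable whether $T^*=\emptyset$. This holds even for inconsistent networks whose number of intervals is bounded by an absolute constant.*

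**Proof.** There is a fixed deterministic two-counter machine for which halting from state $q_0$ with counters $(a_0,0)$ is undecidable, given $a_0$ [19].

For each state $q$ and each ordered pair of distinct indices $i,j\in\{1,2,3\}$, introduce an unknown $Y_{q,i,j}$. In this unknown, the number $\rho_i\lambda^a+\rho_j\lambda^b$ is the *code* of the configuration $(q,a,b)$. Put $F_{ij}=\rho_iP+\rho_jP$, and let $h$ be the third index. The initial set of $Y_{q,i,j}$ is empty if $q$ is the halting state. Otherwise it is an interval with integer endpoints containing $F_{ij}$.

If $q$ increments the first counter and goes to $q'$, impose

$$Y_{q,i,j}\subseteq F_{ij}\cap\bigl(Y_{q',h,j}+(\rho_i-\lambda\rho_h)P\bigr).\tag{5.1}$$

If $q$ goes to $q'$ when the first counter is zero, and otherwise decrements it and goes to $q''$, impose

$$Y_{q,i,j}\subseteq F_{ij}\cap\Bigl[\bigl((\rho_i+\rho_jP)\cap Y_{q',i,j}\bigr)\cup\bigl(Y_{q'',h,j}+(\lambda\rho_i-\rho_h)P\bigr)\Bigr].\tag{5.2}$$

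Instructions on the second counter are treated symmetrically.

Suppose that each $Y_{q,i,j}$ is some subset of $F_{ij}$. We claim that a code belongs to the right side of its inclusion if and only if the code of the next configuration belongs to the unknown indicated there.

In (5.1), membership requires an equation

$$\rho_i\lambda^a+\rho_j\lambda^b=(\rho_hx+\rho_jy)+(\rho_i-\lambda\rho_h)z,\qquad x,y,z\in P,$$

with $\rho_hx+\rho_jy\in Y_{q',h,j}$. Rearranging gives

$$\rho_i(\lambda^a-z)+\rho_j(\lambda^b-y)+\rho_h(\lambda z-x)=0.$$

By Lemma 5.2 this holds exactly when $z=\lambda^a$, $y=\lambda^b$ and $x=\lambda^{a+1}$.

In (5.2), the same lemma shows that the code lies in $\rho_i+\rho_jP$ exactly when $a=0$. The second alternative gives

$$\rho_i(\lambda^a-\lambda z)+\rho_j(\lambda^b-y)+\rho_h(z-x)=0,$$

which holds exactly when $a\ge1$, $x=z=\lambda^{a-1}$ and $y=\lambda^b$. This proves the claim.

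By the claim, the codes of configurations with infinite runs form a solution. Conversely, a configuration coded in a solution is not halting, and its successor is also coded in that solution. So a code belongs to the greatest solution exactly when the run from it is infinite.

Include the inclusion (4.2) for $C$, and add a flag with

$$Z\subseteq\{0\}\cap\bigl(Y_{q_0,1,2}-(\rho_1\lambda^{a_0}+\rho_2)\bigr).$$

Lemma 3.2 and Theorem 3.5 yield an inconsistent five-point network $T$. The clauses do not depend on $a_0$, so the number of intervals is bounded.

If the machine halts, then $T^*=\emptyset$ and PC-1 halts. Otherwise some window of $T^*$ contains exactly a translate of $C$. Then $T^*$ is nonempty and is not a bounded TCSP, and PC-1 runs forever. □

In the small experiments reported in [9], PC-1 always produced the minimal network. Whether it will do so cannot be predicted.

**Corollary 5.4.** *For consistent bounded TCSPs on five points with endpoints in $\mathbb Z[\lambda]$, it is undecidable whether PC-1 halts, and undecidable whether the closure is the minimal network.*

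**Proof.** Take $T$ as above, with all values in $[-H,H]$ for a positive integer $H$. Add the value $3H(j-i)$ to each $T_{ij}$.

An equation $d=d'+d''$ on a face cannot contain exactly one new value, since $3H>2H$. If it contains two, the third is new as well. Hence relaxations keep the new values and act on the old ones as they do in $T$.

Since $T$ is inconsistent, the only solution is $X_i=3Hi$, up to translation. Both properties in the statement are therefore equivalent to $T^*=\emptyset$. □

## 6. Higher-order consistency

Inspecting more points at a time does not remove the difficulty. The *$k$-consistency algorithm* (cf. Freuder [10]) keeps a relation $R_U$ for each set $U$ of $k-1$ points. Initially $R_U$ contains all assignments satisfying the constraints within $U$.

A relaxation for $U$ and $u\notin U$ retains a tuple of $R_U$ only if it has an extension to $u$ whose restrictions to $k-1$ points all lie in the current relations. Passes through all relaxations are repeated until nothing changes. Modulo a common translation of the coordinates, the relations are always finite unions of polytopes. For $k=3$ this is path consistency.

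**Theorem 6.1.** *For every $k\ge3$, it is undecidable whether the $k$-consistency algorithm halts on a consistent bounded TCSP with $k+2$ points and endpoints in $\mathbb Z[\lambda]$.*

**Proof.** By Corollary 5.4 we may assume $k\ge4$. Take $T$ from Theorem 5.3, let $H$ be as above, and put $Q=4H$. Add $k-3$ points, called *keys*.

Each point has a set of *states*. A key is *on* or *off*. An original point is *on*, or is *excused by* one of the keys. States of different points are *compatible*, except that a point cannot be excused by a key that is on. Give the pairs (point, state) distinct powers of two $\pi(u,\sigma)$. The constraint from $u$ to $v$ is the union, over compatible states $\sigma$ and $\tau$, of

$$4Q\bigl(\pi(v,\tau)-\pi(u,\sigma)\bigr)+\Delta,$$

where $\Delta$ is

- $\{0\}$ between two keys;
- $[0,Q]$ from a key to an original point;
- $(T_{ij}+Q\mathbb Z)\cap[-Q,Q]$ from original point $i$ to original point $j$ if both are on;
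- $[-Q,Q]$ between two original points otherwise.

A value determines both states. Around a triangle the multiples of $4Q$ must cancel. By uniqueness of binary expansions, the two sides at each point then assign it the same state. So the locally consistent assignments to two or more points are exactly those of the form $X_u=4Q\pi(u,\sigma_u)+y_u$, with compatible states and with each $y_v-y_u$ in its set $\Delta$.

Call a tuple on $k-1$ points *critical* if it contains all keys and they are all on. Every noncritical tuple extends to a solution, as follows. Set the missing keys off. Give them the $y$-value of the keys present, or the least $y$-value in the tuple if no key is present. Some key is now off. Let it excuse all missing original points, and give these its $y$-value. Hence the network is consistent, and noncritical tuples are never deleted.

A critical tuple contains two original points $i$ and $j$, both on. Its *value* is the unique $d\in T_{ij}$ congruent to $y_j-y_i$ modulo $Q$. Let $N^t$ be the bounded TCSP formed by the values of the critical tuples remaining after $t$ passes. Then $N^0=T$.

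An extension of a critical tuple to a point $l$ must have $l$ on. Since $Q>3H$, a congruence $d\equiv d'+d''$ between values of $T$ is an equality. Therefore $N^{t+1}_{ij}\subseteq N^t_{il}+N^t_{lj}$.

Conversely, let the value $d$ lie in $T^*_{ij}$, and write $d=d'+d''$ with $d'\in T^*_{il}$ and $d''\in T^*_{lj}$. Set $l$ on, and choose $y_l\equiv y_i+d'$ within the interval of length $Q$ allowed by the keys. Every restriction of this extension is noncritical or has its value in $T^*$. So critical tuples with values in $T^*$ are never deleted.

Lemma 2.1 now applies. If $T^*=\emptyset$, all critical tuples disappear after finitely many passes, and the algorithm halts. Otherwise $T^*$ is not a bounded TCSP, so $N^t$ never stabilizes. □

## 7. Integer endpoints

For integer endpoints the closure can be computed in time polynomial in the range $R$ [9, Theorem 5.7]. Some fixed power of $R$ is necessary, even for a single yes-or-no answer.

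**Theorem 7.1.** *For bounded TCSPs on five points with integer endpoints in binary, deciding whether $T^*=\emptyset$ is EXPTIME-complete. No deterministic multitape Turing machine decides it in time $R^{1/5}\ell^{O(1)}$, where $\ell$ is the length of the input.*

**Proof.** Membership follows from the bound just cited.

Fix a deterministic one-tape machine that takes at most $t$ steps on input $w$. We may assume that it finishes on its starting cell with a blank tape, and then stays in that configuration. Write its successive configurations in $N$ rows of length $N=2t+|w|+5$, so that the head never reaches the blank first and last columns. Concatenate the rows into a sequence of symbols $u_0,\ldots,u_{N^2-1}$, with the state recorded in the scanned cell. For a function $f$ depending only on the machine,

$$u_x=f(u_{x-N-1},u_{x-N},u_{x-N+1})\qquad(N<x<N^2).$$

For each symbol $s$, let $A'_s$ be a union of $O(|w|+1)$ intervals with integer endpoints, whose integer points are the $x\le N$ with $u_x=s$. Give $Y_s$ the initial set $[0,N^2-1]$, and impose

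$$Y_s\subseteq A'_s\cup\Bigl([N+1,N^2]\cap\bigcup_{f(a,b,c)=s}(Y_a+N+1)\cap(Y_b+N)\cap(Y_c+N-1)\Bigr).$$

By induction on the integer $x$, we have $x\in Y_s^*$ exactly when $u_x=s$. Acceptance means that a known position $x_0$ of the last row holds a known symbol $s_0$. Add the flag $Z\subseteq\{0\}\cap(Y_{s_0}-x_0)$.

Apply Lemma 3.2 and Theorem 3.5. The clauses depend only on the machine, so the sets $O_c$ are fixed. The resulting network has $O(|w|+1)$ intervals and range $O(N^2)$, and it is computed in time polynomial in $|w|+\log N$. Its closure is empty exactly when the machine rejects. This proves EXPTIME-hardness.

By the time hierarchy theorem [11], some language is decidable in multitape time $O(2^{|w|})$ but not in time $O(2^{0.9|w|})$. A one-tape machine decides it in time $O(4^{|w|})$, which gives $R=O(16^{|w|})$. The excluded algorithm would decide it in time $2^{0.8|w|}|w|^{O(1)}$, a contradiction. □

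## 8. Perturbed endpoints

The preceding constructions rely on exact relations between endpoints. We now show that noise removes both nontermination and exponential running time, for any number of points.

Consider a bounded TCSP on $n$ points whose constraints $T_{ij}$, $i<j$, are listed by $m$ intervals in total. Let the $2m$ endpoints be independent, each uniform on its own interval of length $\delta$ inside $[-R,R]$. These intervals may be chosen by an adversary. A listed interval whose endpoints cross is empty, and overlapping intervals are merged. Put $K=6mn^2R/\delta$.

**Theorem 8.1.** *In this model PC-1 halts with probability 1. For $0<p<1$, with probability at least $1-p$ it halts within $O\bigl((K/p)^3\log^2(m+1)\bigr)$ passes and uses $(K/p)^{O(1)}$ arithmetic operations on reals.*

Write each listed interval as $[-e',e'']$, and collect these $2m$ numbers in a vector $e$. Let $T(e)$ be the resulting network. Adding $\eta\mathbf 1$ to $e$ widens every interval by $\eta$ at both ends.

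The *size* $|N|$ of a network is the total length of its constraints $N_{ij}$, $i<j$. We write $N+I_\gamma$ for the result of adding $I_\gamma=[-\gamma,\gamma]$ to every constraint, and $\|c\|$ for the $\ell_1$-norm of a vector.

**Lemma 8.2.** *Let $h(e)$ be the size of $T(e)^*$, or the size of the network obtained from $T(e)$ by a fixed sequence of relaxations. For $0<\eta\le\delta$, the increment $h(e+\eta\mathbf 1)-h(e)$ is nonnegative and has expectation at most $K\eta$.*

**Proof.** Relaxations and closure are monotone. Since $\delta\le2R$, all endpoints involved lie in $[-3R,3R]$, so $0\le h\le3n^2R$. The distributions of $e$ and $e+\eta\mathbf 1$ have total variation distance at most $2m\eta/\delta$. □

**Lemma 8.3.** *After a fixed sequence of relaxations, almost surely no interval is a single point, and the size is $\langle c,e\rangle$ for a nonnegative integer vector $c=c(e)$. The number of intervals is at most $\|c\|$, and $\mathbb E\|c\|\le K$.*

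**Proof.** Almost surely the coordinates of $e$ are linearly independent over $\mathbb Q$. By induction, every right endpoint is a nonempty sum of coordinates, with repetitions allowed, and every left endpoint is the negative of such a sum. So a left endpoint never equals a right endpoint. Adding the lengths gives $c$.

The computation compares finitely many integer linear forms, and distinct forms have distinct values at $e$. All comparisons therefore have the same outcomes near $e$. Hence $\|c\|$ is the derivative of the size in the direction $\mathbf 1$. Lemma 8.2 and Fatou's lemma bound its expectation. □

Call an index $t$ *$\gamma$-quiet* if $T^t\subseteq T^{t+1}+I_\gamma$.

**Lemma 8.4.** *If $t$ is $\gamma$-quiet, then $T^t+I_\gamma\subseteq T(e+\gamma\mathbf 1)^*$. Otherwise $|T^t+I_{\gamma/2}|-|T^{t+1}+I_{\gamma/2}|\ge\gamma$.*

**Proof.** In the first case,

$$T^t_{ij}+I_\gamma\subseteq T^{t+1}_{ij}+I_{2\gamma}\subseteq(T^t_{il}+I_\gamma)+(T^t_{lj}+I_\gamma).$$

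So $T^t+I_\gamma$ is path consistent, and it is contained in $T(e+\gamma\mathbf 1)$.

In the second case some $d\in T^t_{ij}$ is farther than $\gamma$ from $T^{t+1}_{ij}$. Then $d+I_{\gamma/2}$ is disjoint from $T^{t+1}_{ij}+I_{\gamma/2}$. □

**Proof of Theorem 8.1.** Put $W=8K/p$ and $S=4(J+1)K/p$, where $J$ is the least positive integer for which

$$(4m+1)^{2W}\,S\,2^{-J}\le p/4.\tag{8.1}$$

Then $J=O(W\log(m+1))$. Let $\gamma_j=2^{-j}\delta$ and $\tau=\lceil K+2SJ\rceil$. Consider four events:

1. $|T(e+\gamma_j\mathbf 1)^*|-|T(e)^*|>S\gamma_j$ for some $0\le j\le J$.
2. The vector $c$ of $T^\tau$ or of $T^{\tau+1}$ has norm greater than $W$.
3. Some integer vector $c$ with $\|c\|\le2W$ satisfies $0<\langle c,e\rangle\le S\gamma_J$.
4. At some moment in the first $\tau+1$ passes there are more than $4Kn^3(\tau+1)/p$ intervals.

Events 1, 2 and 4 each have probability at most $p/4$, by Lemmas 8.2 and 8.3, Markov's inequality and a union bound. In event 3 there are at most $(4m+1)^{2W}$ vectors. Conditioning on all but one coordinate shows that each nonzero vector contributes at most $S\gamma_J/\delta$. So (8.1) bounds this event by $p/4$ as well. Assume that none of the four events occurs.

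We claim that for each $j\le J$ there is a $\gamma_j$-quiet index $t_j\le K+2Sj$. For $j=0$, Lemma 8.4 shows that at most $3n^2R/\delta\le K$ indices fail to be $\delta$-quiet. Given $t_j$, every $t\ge t_j$ satisfies

$$T(e)^*\subseteq T^t+I_{\gamma_j/4}\subseteq T(e+\gamma_j\mathbf 1)^*.\tag{8.2}$$

The size of the middle network can therefore fall by at most $S\gamma_j$ in total. Each index that is not $\gamma_{j+1}$-quiet lowers it by at least $\gamma_j/2$. There are at most $2S$ such indices from $t_j$ on, which proves the claim.

Taking $j=J$ in (8.2) gives

$$0\le|T^\tau|-|T^{\tau+1}|\le S\gamma_J.$$

This difference is $\langle c,e\rangle$ for an integer vector with $\|c\|\le2W$. Since event 3 does not occur, it is zero. The constraints of $T^\tau$ are finite unions of intervals of positive length, so any proper closed subset has smaller length. Hence $T^{\tau+1}=T^\tau$, and PC-1 has halted.

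We have $\tau=O\bigl((K/p)^3\log^2(m+1)\bigr)$. Since event 4 does not occur, each relaxation takes polynomially many operations. Letting $p\to0$ gives termination with probability 1. □

## 9. Relations to other work

The closest results are the termination and complexity bounds of [9, 17] and the fragmentation analysis of [21]. Fragmentation shows that the closure can be expensive to write down. Theorems 5.3 and 7.1 concern a single bit of the closure, and they hold for every algorithm. Isli [13] reports that the published temporal version of PC-2 need not terminate, and gives versions of his own. That finding concerns a particular procedure, whereas in Theorem 4.2 the closure itself has no finite list of intervals.

Propagation is known to be troublesome for richer arithmetic constraints. Davis [8] discusses nontermination of interval propagation, and Bordeaux, Katsirelos, Narodytska and Vardi [4] prove NP-hardness for fixed points of integer bound propagation. Over finite domains, Kolaitis and Panttaja [16] prove EXPTIME-completeness of strong $k$-consistency when $k$ is part of the input. Berkholz [3] derives unconditional lower bounds for fixed $k$ from the time hierarchy theorem, as we do in Section 7. The keys of Section 6 are a simple relative of the switches used in such reductions.

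Computing with union, intersection and addition of sets of numbers was developed by Jeż and Okhotin. They proved undecidability [14] and EXPTIME-completeness [15] results for equations over sets of natural numbers, and the system in Section 7 is in that tradition. Our setting has two further obstacles. The sets are bounded and closed, so unbounded storage must come from arbitrarily fine structure, for which we use the maps of [5, 6]. In addition, the rules cannot be chosen: they are the fixed symmetric rules of five points. Theorem 3.5 removes this second obstacle. Its use of separate local coordinates to exclude unwanted configurations is related to constructions of Cai, Fürer and Immerman [7] and of Hodkinson and Otto [12].

Section 8 is a smoothed analysis in the sense of Spielman and Teng [22]. Beier and Vöcking [2] connect pseudopolynomial and smoothed polynomial solvability for binary optimization problems. Theorem 8.1 has a similar flavor, but it concerns the original iteration, run without rounding.

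## 10. Summary and conclusions

On bounded TCSPs, the cost of path consistency is governed by the arithmetic of the endpoints. For binary integers its verdict is EXPTIME-complete, and for elements of $\mathbb Z[2\cos(3\pi/7)]$ it is undecidable. Both statements hold on five time points, where exact solution is easy. For the latter endpoints, termination is also undecidable at every higher level of consistency. For independently and uniformly perturbed endpoints, PC-1 halts almost surely and runs in smoothed polynomial time.

We have not tried to keep the constants small, and our networks contain very many intervals. Four is the least number of points on which PC-1 can fail to halt, but we do not know whether halting is decidable there. We also do not know whether quadratic irrationals can cause nontermination.

## Appendix A. Proof of Lemma 3.4

We impose congruences on the offsets of letters, using a different prime $p\ge5$ for each purpose. Imposing residue $r$ on a letter always imposes $-r$ on its converse. A letter that is not mentioned in this way is unrestricted modulo that prime.

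*Name primes.* For each side, choose a prime larger than the number of its letters. Give distinct residues to the letters on one orientation of the side.

*Role primes.* For each face, choose a prime and a cyclic orientation. A letter on one of the three oriented sides gets residue $2$ if this is its entry face, $-1$ if it is blank, and $-4$ if this is one of its exit faces.

*Pair primes.* For each face, consider every way of placing letters on two of its sides so that both have this face as their entry face. Choose a prime for each such placement, and give both letters residue 0. Fix an orientation of the third side. A letter there that has this face as an exit face gets residue 0 if it completes a legal tile, and residue 1 otherwise.

Let $N$ be the product of all the primes. Let $O_c$ consist of the integers $x$ with $|x|<N$ that satisfy the congruences of $c$. These sets are nonempty by the Chinese remainder theorem, and $O_{\bar c}=-O_c$. The name primes give (a).

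For (b), suppose that $x=y+z$, with $x\in O_c$, $y\in O_a$ and $z\in O_b$. Read cyclically, the three offsets sum to zero. Let $\beta$ be the number of blank sides of the tile, and $\varepsilon$ the number of sides for which its face is an exit face. Modulo the role prime of the face,

$$3(2-\beta-2\varepsilon)\equiv0.$$

Since $-4\le2-\beta-2\varepsilon\le2$ and the prime is at least 5, we get $\beta+2\varepsilon=2$. If $\beta=2$, the tile is a blank tile. Otherwise $\beta=0$ and $\varepsilon=1$. The pair prime of the two entry letters then forces the third letter to have residue 0, so the tile is legal.

For (c), let $x\in O_c$. For each prime $p$ we seek residues $y$ and $z$, permitted for $a$ and $b$ respectively, with $y+z\equiv x\pmod p$. This is immediate if $a$ or $b$ is unrestricted modulo $p$.

A name prime restricts only one side, and another face shares at most one side with the face of the tile. So if both $a$ and $b$ are restricted, $p$ belongs to this face. There are two cases.

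*Case 1.* The prime $p$ is the role prime. A legal tile has $\beta+2\varepsilon=2$, so the prescribed residues satisfy the equation.

*Case 2.* The prime $p$ is a pair prime. Blanks are unrestricted modulo $p$, and in a blank tile at least one of $a$, $b$ is blank. So the tile has the form (3.2), and $p$ is the pair prime of $a$ and $b$ themselves. All three residues are 0.

By the Chinese remainder theorem, the chosen residues determine a class for $y$ modulo $N$. Take its representative in $[0,N)$ if $x\ge0$, and in $(-N,0]$ otherwise. Then $z=x-y$ satisfies $|z|<N$ and has the required residues. Hence $y\in O_a$ and $z\in O_b$. □

## References

[1] J.F. Allen, Maintaining knowledge about temporal intervals, *Commun. ACM* **26** (1983) 832–843.

[2] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* **35** (2006) 855–881.

[3] C. Berkholz, Lower bounds for existential pebble games and k-consistency tests, *Log. Methods Comput. Sci.* **9** (4) (2013).

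[4] L. Bordeaux, G. Katsirelos, N. Narodytska and M.Y. Vardi, The complexity of integer bound propagation, *J. Artif. Intell. Res.* **40** (2011) 657–676.

[5] M. Boshernitzan and I. Kornfeld, Interval translation mappings, *Ergodic Theory Dynam. Systems* **15** (1995) 821–832.

[6] H. Bruin and S. Troubetzkoy, The Gauss map on a class of interval translation mappings, *Israel J. Math.* **137** (2003) 125–148.

[7] J.-Y. Cai, M. Fürer and N. Immerman, An optimal lower bound on the number of variables for graph identification, *Combinatorica* **12** (1992) 389–410.

[8] E. Davis, Constraint propagation with interval labels, *Artif. Intell.* **32** (1987) 281–331.

[9] R. Dechter, I. Meiri and J. Pearl, Temporal constraint networks, *Artif. Intell.* **49** (1991) 61–95.

[10] E.C. Freuder, Synthesizing constraint expressions, *Commun. ACM* **21** (1978) 958–965.

[11] F.C. Hennie and R.E. Stearns, Two-tape simulation of multitape Turing machines, *J. ACM* **13** (1966) 533–546.

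[12] I. Hodkinson and M. Otto, Finite conformal hypergraph covers and Gaifman cliques in finite structures, *Bull. Symbolic Logic* **9** (2003) 387–405.

[13] A. Isli, A binarized-domains arc-consistency algorithm for TCSPs: its computational analysis and its use as a filtering procedure in solution search algorithms, arXiv:2002.11508.

[14] A. Jeż and A. Okhotin, Conjunctive grammars over a unary alphabet: undecidability and unbounded growth, *Theory Comput. Syst.* **46** (2010) 27–58.

[15] A. Jeż and A. Okhotin, Complexity of equations over sets of natural numbers, *Theory Comput. Syst.* **48** (2011) 319–342.

[16] P.G. Kolaitis and J. Panttaja, On the complexity of existential pebble games, in: *Proceedings CSL 2003* (2003) 314–329.

[17] P.B. Ladkin, Metric constraint satisfaction with intervals, Tech. Rept. TR-89-038, International Computer Science Institute, Berkeley, CA (1989).

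[18] A.K. Mackworth, Consistency in networks of relations, *Artif. Intell.* **8** (1977) 99–118.

[19] M.L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, Englewood Cliffs, NJ, 1967).

[20] U. Montanari, Networks of constraints: fundamental properties and applications to picture processing, *Inf. Sci.* **7** (1974) 95–132.

[21] E. Schwalb and R. Dechter, Processing disjunctions in temporal constraint networks, *Artif. Intell.* **93** (1997) 29–61.

[22] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004) 385–463.
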